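# A Short Proof of the Statistical Guarantee for Influence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher, Liu, Pillutla, Choi and Harchaoui bounded the finite-sample error of empirical influence functions for pseudo self-concordant losses. We give a short, self-contained proof of their theorem, with explicit constants. Its core is a deterministic inequality, valid for all datapoints at once, which comes from integrating the Hessian along a single ray. We also show by example that the printed statement needs two corrections, both of which agree with what the original proof uses and delivers.

## 1 INTRODUCTION

The influence function measures how a fitted model responds to extra weight on one datapoint. It is computed from a sample, so it carries a statistical error. Theorem 1 of Fisher et al. (2023) shows that the squared error decays as $1/n$. The bound is governed by an effective dimension, and the ambient dimension enters only through logarithms.

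The original proof first confines the estimator to an ellipsoid, using an imported localization theorem. A Lipschitz lemma then turns the distance bound into a Hessian bound, and a perturbation lemma passes to the inverse. Altogether, its six steps rest on eight auxiliary statements, besides cited results on self-concordance and concentration.

Our proof rests on one observation. Pseudo self-concordance controls every Hessian in the problem through a single exponential factor. The vanishing of the empirical gradient at the estimator bounds that factor directly, by a rational function of two sample averages. Substituting this bound back completes the analysis, and no neighborhood or radius has to be chosen. Two Chernoff bounds then control the averages. The only result used beyond calculus and elementary probability is the Golden–Thompson inequality.

**Outline.** Section 2 fixes notation. Section 3 states the results and compares them with earlier work. Appendix A contains the entire proof. Appendix B, which the proof does not use, justifies the two corrections.

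## 2 INFLUENCE FUNCTIONS

Let $Z, Z_1,\dots,Z_n$ be i.i.d. with law $P$. For each $z$, let the loss $\ell(z,\cdot)$ be convex and $C^3$ on $\mathbb R^p$. Let $\theta_\star$ minimize the population risk, with
$$
\mathbb E\,\nabla\ell(Z,\theta_\star)=0,\qquad H_\star:=\mathbb E\,\nabla^2\ell(Z,\theta_\star),\qquad \mu_\star:=\lambda_{\min}(H_\star)>0 .
$$
The empirical risk is $F_n=\frac1n\sum_i\ell(Z_i,\cdot)$. We write $H_n=\nabla^2F_n$ for its Hessian and $\theta_n$ for its minimizer. The empirical and population influence functions (Hampel, 1974; Cook and Weisberg, 1982) are
$$
I_n(z)=-H_n(\theta_n)^{-1}\nabla\ell(z,\theta_n),\qquad I(z)=-H_\star^{-1}\nabla\ell(z,\theta_\star).
$$

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|u\|_M^2=\langle u,Mu\rangle$, and $\mathbf I$ is the identity matrix. The standardized gradient and Hessian are
$$
g(z)=H_\star^{-1/2}\nabla\ell(z,\theta_\star),\qquad A(z)=H_\star^{-1/2}\nabla^2\ell(z,\theta_\star)H_\star^{-1/2}.
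$$
Let $G_\star$ be the covariance of $\nabla\ell(Z,\theta_\star)$, so that $g(Z)$ has covariance $\Sigma_\star=H_\star^{-1/2}G_\star H_\star^{-1/2}$. The **effective dimension** is $p_\star=\operatorname{Tr}\Sigma_\star$.

## 3 ERROR ANALYSIS

### 3.1 Statistical Error Bound

**Assumptions.** Three conditions are needed.

(a) *Pseudo self-concordance.* For some $R>0$ and all $z,\theta,u,v$,
$$|D_\theta^3\ell(z,\theta)[u,u,v]|\le R\,\|u\|^2_{\nabla^2\ell(z,\theta)}\|v\|.$$

(b) *Sub-Gaussian gradient.* For some $K_1\ge1$, some matrix $\Sigma\succeq0$ with trace $d$, and all $u$,
$$\mathbb E\,e^{\langle u,g(Z)\rangle}\le e^{K_1^2\langle u,\Sigma u\rangle/2}.$$

(c) *Bernstein Hessian.* The matrix $W=A(Z)-\mathbf I$ has $\sigma_H^2:=\|\mathbb EW^2\|<\infty$ and, for some $K_2\ge1$,
$$\mathbb EW^j\preceq\tfrac12\,j!\,K_2^{j-2}\,\mathbb EW^2\qquad\text{for all }j\ge3 .$$

Conditions (a) and (c) are those of Fisher et al., who also take $R\ge 1$. The gradient condition used in their proof is (b) with $\Sigma=\Sigma_\star$, for which $d=p_\star$. Allowing any $\Sigma$ also covers the condition as they print it; see Section 3.2.

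**Statistical Error Bound.** For $\delta\in(0,1)$, set
$$
\rho=\frac{R}{\sqrt{\mu_\star}},\qquad K=\max\{2K_2,\sigma_H\},\qquad L=\log\frac{8p}\delta,\qquad q=2K_1\sqrt{d\log\frac8\delta}.
$$

**Theorem 1.** *Assume (a)–(c), let $z\sim P$, and let $n\ge32K^2L+8\rho^2q^2$. With probability at least $1-\delta$, the minimizer $\theta_n$ exists and is unique, $\frac12H_\star\preceq H_n(\theta_n)\preceq2H_\star$, and*
$$
\|I_n(z)-I(z)\|_{H_\star}\le\frac{(16KL+2\rho q)\,q}{\sqrt n}. \tag{1}
$$

**Remark.** The point $z$ need not be independent of the sample. It may be one of the training points, such as $Z_1$.

To recover the theorem of Fisher et al., take $d=p_\star$, and let $C$ denote constants depending only on $K_1,K_2,\sigma_H$. Since $1\le L\le3\log(2p/\delta)$ and $\log(8/\delta)\le3\log(e/\delta)$, Theorem 1 gives
$$
\|I_n(z)-I(z)\|_{H_\star}\le C\log\frac{2p}{\delta}\,\sqrt{\log\frac e\delta}\,\Big(1+R\sqrt{\frac{p_\star}{\mu_\star}}\Big)\sqrt{\frac{p_\star}n} \tag{2}
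$$
whenever $n\ge C\big(\frac{R^2p_\star}{\mu_\star}\log\frac e\delta+\log\frac{2p}\delta\big)$. This is the full version of their Theorem 1, as stated in their Appendix D. Their conclusion $\frac14H_\star\preceq H_n(\theta_n)\preceq3H_\star$ follows as well.

**Deterministic Bound.** The sample enters the proof through only two numbers,
$$
a_n=\Big\|\frac1n\sum_{i=1}^ng(Z_i)\Big\|,\qquad b_n=\Big\|\frac1n\sum_{i=1}^nA(Z_i)-\mathbf I\Big\|.
$$

**Proposition 2.** *Assume (a) and $\eta:=b_n+\rho a_n<1$. Then $\theta_n$ exists and is unique,*
$$
(1-\eta)H_\star\preceq H_n(\theta_n)\preceq(1-\eta)^{-1}H_\star,
$$
*and, for every $z$,*
$$
\|I_n(z)-I(z)\|_{H_\star}\le\frac{\eta\,\|g(z)\|}{1-\eta}+\frac{a_n\|A(z)\|}{(1-\eta)^2}.
$$

*Proof Sketch of Theorem 1.* Let $t=\|\theta_n-\theta_\star\|_{H_\star}$. Along the segment from $\theta_\star$ to $\theta_n$, each Hessian changes by a factor of at most $e^{\rho t}$. The slope of $F_n$ on this segment starts at $-a_n$ or higher and ends at zero. Integrating the curvature therefore gives $e^{\rho t}\le(1-b_n)/(1-\eta)$, and Proposition 2 follows by substitution. One concentration lemma, applied to $n$ points and to one point, bounds the four random quantities in the proposition. Appendix A gives the details.

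**Example.** The threshold $\eta<1$ and the lower Hessian bound are both sharp. Take the Poisson loss $\ell(y,\theta)=e^\theta-y\theta$ with $\mathbb Ey=1$, so that $H_\star=\rho=1$ and $\eta=|1-\bar y|$. If $0<\bar y\le1$, then $H_n(\theta_n)=\bar y=1-\eta$. If $\bar y=0$, then $\eta=1$ and no minimizer exists.

### 3.2 Two Corrections to the Printed Statement

**Normalization of the Gradient.** Fisher et al. print their sub-Gaussian assumption for $H_\star^{-1/2}\nabla\ell(Z,\theta_\star)$. Their proof applies it to $G_\star^{-1/2}\nabla\ell(Z,\theta_\star)$, which is also the normalization of Ostrovskii and Bach (2021) and of Liu and Harchaoui (2023, Assumption 2). Up to an absolute factor in $K_1$, these two readings are (b) with $\Sigma=\mathbf I$ and with $\Sigma=\Sigma_\star$, respectively (Vershynin, 2018, Proposition 2.5.2). They coincide for well-specified likelihood models.

Theorem 1 covers both. Under the printed reading it holds with $d=p$. It also holds with $q=2\sqrt{p_\star/\delta}$ and no tail assumption on the gradient: Markov's inequality and $\mathbb E\,a_m^2=p_\star/m$ then replace the only use of (b), in Lemma 4. However, (2) itself, which has both $p_\star$ and logarithmic dependence on $\delta$, is false under the printed reading.

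**The Abbreviated Bound.** In their main text, the square of (2) is shortened to
$$
C\,\frac{R^2p_\star^2}{\mu_\star n}\log^3\frac p\delta. \tag{3}
$$
For $\delta\le\frac12$, this follows from (2) when $R^2p_\star/\mu_\star$ is bounded below by a positive constant. In general, the summand $1$ in (2) cannot be dropped.

One family of models establishes both negative claims.

**Proposition 3.** *For every $p\ge1$ and $\mu>0$ there is a model with $\mu_\star=\mu$ and $p_\star=\frac54$ that satisfies (a)–(c) with $\Sigma=\mathbf I$, $R=K_2=1$, $K_1=\frac32$ and $\sigma_H=\frac12$, and has the following property. For $z\sim P$ independent of the sample and all large $n$,*
$$
\mathbb P\Big(\|I_n(z)-I(z)\|_{H_\star}^2\ge\frac p{144\,n}\Big)\ge\frac1{4p}.
$$

With $\mu=1$ and $\delta=1/(5p)$, the square of (2) is $O(\log^3p/n)$, so (2) fails for large $p$. With $p=1$, condition (b) holds under both readings, and (3) with $\delta=\frac15$ fails for large $\mu$.

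**Related Work.** We know of no earlier proof of (2) other than that of Fisher et al. Its localization step comes from Bach (2010) and Ostrovskii and Bach (2021). That step could instead use the fixed-point argument of Kuchibhotla (2018), whose separation of deterministic and random estimates we follow, or the convex localization lemma in Chardon et al. (2024). Both require choosing a ball and verifying a Hessian bound on it, which our argument avoids. Cui (2026) studies influence in a different regime, with $n$ proportional to $p$.

Our individual tools are known. The Hessian comparison (4) below is due to Bach (2010). Integrating it to locate a minimizer from a small gradient is a standard device; see Bach (2014) and Marteau-Ferey et al. (2019, Appendix B). In Lemma 4, the Gaussian integration follows Hsu et al. (2012), and the trace argument is that of Ahlswede and Winter (2002). Our contribution is the observation that the integrated inequality, left in exponential form, controls the whole influence error as in Proposition 2, together with the example in Proposition 3.

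## 4 CONCLUSION

The statistical guarantee for influence functions follows from one integration along a ray and two Chernoff bounds. Because Proposition 2 is deterministic, it also applies to fixed datapoints, and to dependent samples whenever $a_n$ and $b_n$ can be bounded. We have not revisited the results of Fisher et al. on linearization, computation or influential subsets.

# Appendix

## A Proof of the Statistical Error Bound

### A.1 Proof of Theorem 1

Apply Lemma 4 below to the sample ($m=n$) and to the point $z$ ($m=1$), noting that $1\le L\le n$. By a union bound, with probability at least $1-\delta$,
$$
a_n\le\frac q{\sqrt n},\qquad b_n\le2K\sqrt{\frac Ln},\qquad\|g(z)\|\le q,\qquad\|A(z)\|\le1+2KL\le3KL .
$$
On this event, $\eta^2\le(8K^2L+2\rho^2q^2)/n\le\frac14$. Proposition 2 now gives existence, uniqueness, the Hessian bounds, and
$$
\|I_n(z)-I(z)\|_{H_\star}\le2\eta q+12KL\,a_n\le\frac{(4K\sqrt L+2\rho q+12KL)\,q}{\sqrt n}.
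$$
Since $\sqrt L\le L$, this proves (1). ∎

### A.2 Intermediate Results

*Proof of Proposition 2.* Write $a=a_n$ and $b=b_n$. Replace $\ell(z,\theta)$ by $\ell(z,\theta_\star+H_\star^{-1/2}\theta)$. This multiplies $I_n$ and $I$ by $H_\star^{1/2}$, and (a) then holds with $\rho$ in place of $R$. So we may assume that $\theta_\star=0$ and $H_\star=\mathbf I$, with $\nabla\ell(z,0)=g(z)$ and $\nabla^2\ell(z,0)=A(z)$.

**Step 1. Integrate along a ray.** Let $v$ be a unit vector and $t\ge0$. For any $u$, the function $\varphi(t)=\langle u,\nabla^2\ell(z,tv)u\rangle$ satisfies $|\varphi'|\le\rho\varphi$. Hence $e^{\rho t}\varphi$ is nondecreasing and $e^{-\rho t}\varphi$ is nonincreasing, which gives
$$
e^{-\rho t}A(z)\preceq\nabla^2\ell(z,tv)\preceq e^{\rho t}A(z). \tag{4}
$$
Averaging over the sample,
$$
(1-b)e^{-\rho t}\,\mathbf I\preceq H_n(tv)\preceq(1+b)e^{\rho t}\,\mathbf I. \tag{5}
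$$
Integrate the lower bound from $0$ to $t$ and use $\|\nabla F_n(0)\|=a$:
$$
\rho\,\langle v,\nabla F_n(tv)\rangle\ \ge\ -\rho a+(1-b)(1-e^{-\rho t})\ =\ (1-\eta)-(1-b)e^{-\rho t}.
$$
The right side does not depend on $v$ and is positive for large $t$. So $F_n$ increases along every ray outside a bounded set, and attains its minimum. The minimizer is unique because $H_n\succ0$ by (5). From now on, choose $t$ and $v$ with $\theta_n=tv$. The left side then vanishes, so
$$
e^{\rho t}\le\frac{1-b}{1-\eta}=1+\frac{\rho a}{1-\eta}. \tag{6}
$$

**Step 2. Substitute.** By (5) and (6), the spectrum of $H:=H_n(\theta_n)$ lies in $[1-\eta,(1-\eta)^{-1}]$, as claimed. The spectrum of $H^{-1}$ lies in the same interval, so
$$
\|H^{-1}\|\le\frac1{1-\eta},\qquad\|H^{-1}-\mathbf I\|\le\frac\eta{1-\eta}.
$$
By (4) and (6),
$$
\|\nabla\ell(z,\theta_n)-g(z)\|\le\|A(z)\|\int_0^te^{\rho s}\,\mathrm ds\le\frac{a\|A(z)\|}{1-\eta}.
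$$
The error bound follows on inserting these three estimates into the identity
$$
I(z)-I_n(z)=(H^{-1}-\mathbf I)\,g(z)+H^{-1}\big(\nabla\ell(z,\theta_n)-g(z)\big).\qquad∎
$$

The remaining lemma consists of two standard tail bounds, which we prove for completeness. We use the Golden–Thompson inequality: $\operatorname{Tr}e^{M+N}\le\operatorname{Tr}(e^Me^N)$ for real symmetric matrices $M,N$ (Golden, 1965; Thompson, 1965).

**Lemma 4.** *Assume (b) and (c). For an i.i.d. sample of any size $m\ge1$, each of the bounds*
$$
a_m\le q/\sqrt m,\qquad b_m\le2K\max\big\{\sqrt{L/m},\,L/m\big\}
$$
*fails with probability at most $\delta/4$.*

*Proof.* **Gradient.** If $d=0$, then $g(Z)=0$ almost surely, so assume $d>0$. Put $Y=\sum_{i\le m} g(Z_i)/(K_1\sqrt{2dm})$. By (b) and independence, $\mathbb Ee^{\langle u,Y\rangle}\le e^{\langle u,\Sigma u\rangle/(4d)}$. Let $\gamma$ be an independent standard Gaussian vector, and let $s_j$ be the eigenvalues of $\Sigma$. Then
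$$
\mathbb Ee^{\|Y\|^2/2}=\mathbb Ee^{\langle\gamma,Y\rangle}\le\mathbb Ee^{\langle\gamma,\Sigma\gamma\rangle/(4d)}=\prod_j\Big(1-\frac{s_j}{2d}\Big)^{-1/2}\le\Big(1-\sum_j\frac{s_j}{2d}\Big)^{-1/2}=\sqrt2 .
$$
The first bound fails exactly when $\|Y\|^2/2>\log(8/\delta)$. By Markov's inequality, this has probability at most $\sqrt2\,\delta/8$.

**Hessian.** Let $\lambda=K^{-1}\min\{1,\sqrt{L/m}\}$, so that $\lambda K_2\le\frac12$. We claim that
$$
\mathbb Ee^{\pm\lambda W}\preceq\mathbf I+\lambda^2\,\mathbb EW^2\preceq e^{\lambda^2K^2}\mathbf I .
$$
For the plus sign, sum the exponential series using $\mathbb EW=0$ and (c). Termwise integration is valid because the even moments in (c) make $2\operatorname{Tr}\cosh(\lambda W)\ge e^{\lambda\|W\|}$ integrable. For the minus sign, $A(Z)\succeq0$ gives $-\lambda W\preceq\mathbf I$, and $e^x\le1+x+x^2$ for $x\le1$.

Let $S=\sum_{i\le m}(A(Z_i)-\mathbf I)$. Removing one summand at a time with Golden–Thompson and independence gives $\mathbb E\operatorname{Tr}e^{\pm\lambda S}\le pe^{m\lambda^2K^2}$. Hence $\mathbb Ee^{\lambda\|S\|}\le2pe^{m\lambda^2K^2}$. By Markov's inequality, except with probability $2pe^{-L}=\delta/4$,
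$$
b_m=\frac{\|S\|}m\le\lambda K^2+\frac L{m\lambda}\le2K\max\big\{\sqrt{L/m},\,L/m\big\}.\qquad∎
$$

## B Proof of Proposition 3

**Step 1. Construct the model.** Let $z=(w,x)$ have independent components. The weight $w$ is uniform on $\{\frac12,\frac32\}$. The vector $x$ is uniform on $\{\pm1\}^p$ with probability $1/p$, and is zero otherwise. Set
$$
\ell(z,\theta)=\tfrac w2\,\|\sqrt\mu\,\theta-x\|^2 .
$$
Then $\theta_\star=0$, $H_\star=\mu\mathbf I$, $g(z)=-wx$, $A(z)=w\mathbf I$, and $p_\star=\mathbb Ew^2\,\mathbb E\|x\|^2=\frac54$. Condition (a) holds because the loss is quadratic. Condition (b) follows from $\cosh s\le e^{s^2/2}$ and $w\le\frac32$. Condition (c) holds because $W=\pm\frac12\mathbf I$.

**Step 2. Bound the error from below.** Let $\bar w=\frac1n\sum_iw_i$, $\xi=\sum_iw_ix_i/\sum_iw_i$ and $y=(1-\bar w)x$. Then $\sqrt\mu\,\theta_n=\xi$ and $H_n=\bar w\mu\mathbf I$, so
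$$
\|I_n(z)-I(z)\|_{H_\star}=\frac w{\bar w}\,\|y-\xi\|\ge\tfrac13\|y-\xi\|.
$$
By the central limit theorem, the probability that $|1-\bar w|\ge1/(4\sqrt n)$ tends to $\mathbb P(|\mathcal N(0,1)|\ge\frac12)>\frac12$. Independently, $\|x\|^2=p$ with probability $1/p$. So for large $n$, we have $\|y\|^2\ge p/(16n)$ with probability at least $1/(2p)$.

Given $x$ and the weights, $\xi$ has a symmetric law. Since $\|y-\xi\|+\|y+\xi\|\ge2\|y\|$, the event $\|y-\xi\|\ge\|y\|$ has conditional probability at least $\frac12$. Thus the squared error is at least $p/(144n)$ with probability at least $1/(4p)$. ∎
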